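# VARIATIONAL SUM OF SUBDIFFERENTIALS OF PARACONVEX FUNCTIONS: DINI'S CONDITION IS SHARP IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jourani carried the Attouch–Baillon–Théra formula for the variational sum of convex subdifferentials from Hilbert spaces to reflexive spaces. We determine how large a defect of convexity this step tolerates. We use Fréchet subdifferentials of lower semicontinuous functions that decrease at most linearly at infinity and are midpoint convex up to an error $O(\|h\|\omega(\|h\|))$, where $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. The formula holds in all reflexive spaces if and only if $\int_0^1\omega(t)\,dt/t<\infty$. When the integral diverges, we use Tsirelson's space to construct two such functions whose sum is proper and convex and whose variational sum is empty. By contrast, in an infinite-dimensional Hilbert space the variational sum always contains the subdifferential of the sum if and only if $\omega(0^+)=0$. For $\omega(t)\sim1/|\log t|$, we also give a reflexive space in which this inclusion and the sequential sum rule fail under every equivalent norm.

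## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$, and $\Psi_S$ is the indicator function of a set $S$. We write $\partial f$ for the Fréchet subdifferential of $f:X\to\mathbf R\cup\{+\infty\}$ and identify it with its graph. For convex $f$ it is the usual subdifferential. The Moreau–Yosida regularizations of $f$ are

$$f_\lambda(x)=\inf_{u\in X}\Big\{f(u)+\frac1{2\lambda}\|x-u\|^2\Big\}\quad(\lambda>0),\qquad f_0=f.$$

The variational sum is the lower limit of graphs, in the norm topology of $X\times X^*$,

$$\partial f\underset v+\partial g=\liminf_{\lambda,\mu\to0^+}\partial(f_\lambda+g_\mu).$$

The definition in [1, 9] uses the possibly smaller set $\partial f_\lambda+\partial g_\mu$. The two sets agree for convex functions, and in all our examples, where $g_\mu$ is smooth. They also agree in Hilbert spaces. There each finite regularization is the sum of a continuous concave function and a quadratic one, so both are differentiable wherever their sum is subdifferentiable.

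The following theorem is due to Attouch, Baillon and Théra [1] for Hilbert spaces and to Jourani [9] for reflexive spaces.

**Theorem 1.1** *Let $X$ be reflexive, and let $f,g$ be proper lower semicontinuous convex functions whose domains meet. Then*

$$\partial f\underset v+\partial g=\limsup_{\lambda,\mu\to0^+}\partial(f_\lambda+g_\mu)=\lim_{\lambda\to0^+}\partial(f_\lambda+g)=\partial(f+g).\tag{E}$$

Jourani remarks, without giving hypotheses, that his argument extends beyond convex functions. For weakly lower semicontinuous functions that are suitably bounded below, it does give the inclusion

$$\partial(f+g)\subset\partial f\underset v+\partial g.\tag{V}$$

He also deduces a sequential sum rule, which contains the following assertion, known as the strong fuzzy sum rule.

**(F)** *If $x^*\in\partial(f+g)(\bar x)$, there are $u_n,v_n\to\bar x$, $u_n^*\in\partial f(u_n)$ and $v_n^*\in\partial g(v_n)$ with $\|u_n^*+v_n^*-x^*\|\to0$.*

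Vanderwerff and Zhu [16] showed that (F) fails for general lower semicontinuous functions in every infinite-dimensional space. Sufficient conditions of decoupling type are studied by Lassonde [11] and by Fabian, Kruger and Mehlitz [7]. We know of no earlier result on (V) or (F) that separates Hilbert spaces from reflexive spaces. We show that such a separation appears once the defect of convexity is measured.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. Every positive concave function on $(0,\infty)$ is a modulus. Put $\alpha(t)=t\omega(t)$ and $\alpha(0)=0$. Then $\alpha$ is continuous, and $\alpha(st)\le\max(s,s^2)\alpha(t)$.

Let $\Gamma_\omega(X)$ be the class of proper lower semicontinuous functions $f$ for which there is $C>0$ such that

$$f(x)\ge-C(1+\|x\|),\qquad 2f(x)\le f(x+h)+f(x-h)+C\alpha(\|h\|)\qquad(x,h\in X).$$

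The second inequality is the midpoint form of Rolewicz's $\alpha(\cdot)$-paraconvexity [15]. The case $\alpha(t)=t^\gamma$ is studied in [8]. The class $\Gamma_\omega(X)$ contains all proper lower semicontinuous convex functions and is unchanged by renorming.

**Theorem 1.2** *Let $\omega$ be a modulus.*

1. *The equalities* (E) *hold for all reflexive $X$ and all $f,g\in\Gamma_\omega(X)$ whose domains meet if and only if*
$$\int_0^1\frac{\omega(t)}t\,dt<\infty.\tag{D}$$
*The same is true with* (V) *in place of* (E).
2. *Let $X$ be an infinite-dimensional superreflexive space, for instance a Hilbert space. Then* (V) *holds for all $f,g\in\Gamma_\omega(X)$ if and only if $\omega(0^+)=0$. The same is true for* (F).

Sufficiency is proved in Section 2, by combining Jourani's argument with known estimates for approximately convex functions. The main work lies in the examples. Theorem 3.4 gives necessity in part 1, and Theorem 4.5 gives necessity in part 2. Theorem 4.5 also gives an example with a logarithmic modulus that survives every renorming.

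## 2. Variational sum of subdifferentials of paraconvex functions

**Theorem 2.3** *Let $f,g\in\Gamma_\omega(X)$ have domains that meet. Assume one of the following:*

*(a) $X$ is reflexive and* (D) *holds;*

*(b) $X$ is superreflexive and $\omega(0^+)=0$.*

*Then* (V) *and* (F) *hold. In case (a),* (E) *holds as well.*

We use Ekeland's principle [5] and Fabian's sum rule ([6]; see [13, Theorem 2.33]), in the following form. Let $y$ be a local minimizer of $\phi+\psi$ on a reflexive space, with $\phi$ lower semicontinuous and finite at $y$, and $\psi$ Lipschitz. Then for each $\eta>0$ there are $y_1,y_2$ within $\eta$ of $y$ such that $\partial\phi(y_1)+\partial\psi(y_2)$ contains an element of norm at most $\eta$.

The next lemma replaces weak lower semicontinuity.

**Lemma 2.1** *Assume (a) or (b), and let $f\in\Gamma_\omega(X)$. There is a nondecreasing function $\rho$, with $\rho(r)=o(r)$ as $r\to0^+$, such that*

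$$f(x)\le\liminf f(x_n)+\rho(2r)$$

*whenever $x_n\to x$ weakly and $\|x_n-x\|\le r$.*

**Proof.** (a) We start with a standard estimate of Takagi type; see [12]. Let $y,z\in\operatorname{dom}f$ and $d=\|y-z\|$. For $t\in[0,1]$ put

$$E(t)=f((1-t)y+tz)-(1-t)f(y)-tf(z),$$

and extend $E$ with period 1. Then $2E(t)\le E(2t)+C\alpha(d\operatorname{dist}(t,\mathbf Z))$. For dyadic $t\in(0,1)$, iteration gives

$$E(t)\le\frac C2\sum_{k\ge0}2^{-k}\alpha\big(d\min(2^kt,1)\big).$$

The terms with $2^kt\le1$ add up to at most $td\sum_{j\ge0}\omega(2^{-j}d)$, and the others to at most $2t\alpha(d)$. By lower semicontinuity, for all $t\in[0,1]$,

$$f((1-t)y+tz)\le(1-t)f(y)+tf(z)+t\rho(\|y-z\|),\qquad\rho(d):=2Cd\sum_{j\ge0}\omega(2^{-j}d).\tag1$$

By (D), $\rho$ is finite and continuous, and $\rho(d)=o(d)$. Moreover $\rho(d)\le\rho(1)\max(1,d^2)$.

Consider a convex combination $\sum t_ix_i$, with all $t_i>0$, of points of $(x+rB_X)\cap\operatorname{dom}f$. Put $s_k=\sum_{i\le k}t_i$ and $z_k=s_k^{-1}\sum_{i\le k}t_ix_i$. By (1), for $k\ge2$,

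$$s_kf(z_k)\le s_{k-1}f(z_{k-1})+t_kf(x_k)+t_k\rho(2r).$$

Summing gives $f(\sum t_ix_i)\le\sum t_if(x_i)+\rho(2r)$. Mazur's lemma and lower semicontinuity finish this case.

(b) We iterate midpoints, as in Kakutani [10]. The assertion is invariant under renorming, so we may assume that the norm is uniformly convex. Choose $q\in[1/2,1)$ such that $\|y+z\|\le2q$ whenever $y,z\in B_X$ and $\|y-z\|\ge1/2$.

Let $\beta>\liminf f(x_n)$, and pass to a subsequence on which $f\le\beta$. If infinitely many terms lie in $x+\frac r2B_X$, keep those terms. Otherwise, weak lower semicontinuity of the norm gives, for each large $n$, an index $n'>n$ with $\|x_n-x_{n'}\|>r/2$, and we replace $x_n$ by $(x_n+x_{n'})/2$.

In both cases we obtain a sequence in $x+qrB_X$, weakly convergent to $x$, on which $f\le\beta+C\alpha(r)$. Repeating this and using lower semicontinuity, we get

$$f(x)\le\beta+C\sum_{k\ge0}\alpha(q^kr)\le\beta+\frac{C\alpha(r)}{1-q}.$$

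The last term is $o(r)$. ∎

**Proof of Theorem 2.3.** Take the same $C$ and $\rho$ for $f$ and $g$. The lower bound on $f$ gives

$$f(u)+\frac{\|x-u\|^2}{2\lambda}\ge\frac{\|x-u\|^2}{4\lambda}-C(1+\|x\|)-C^2\lambda,\tag2$$

and the same holds for $g$.

Let $\lambda_n>0$ and $\mu_n\ge0$ tend to zero, and put $H_n=f_{\lambda_n}+g_{\mu_n}$. Call $(u,v)$ *$\eta$-optimal at $x$* if it realizes the two infima defining $H_n(x)$ with total error at most $\eta\le1$. When $\mu_n=0$ we require $v=x$. By (2), for $x$ in a bounded set there is a constant $C'$ such that all these pairs satisfy

$$\|x-u\|^2+\|x-v\|^2\le4(\lambda_n+\mu_n)(H_n(x)+C').\tag3$$

*Proof of* (V). Let $x^*\in\partial(f+g)(\bar x)$ and $\varepsilon>0$. Choose $r\in(0,\varepsilon)$ such that $2\rho(6r)\le\varepsilon r/2$ and

$$(f+g)(x)-\langle x^*,x-\bar x\rangle\ge(f+g)(\bar x)-\varepsilon r/2\qquad(x\in\bar x+rB_X).$$

Suppose that $\limsup\|u_n-\bar x\|\le r$ and $\|u_n-v_n\|\to0$. Passing to weakly convergent subsequences and applying Lemma 2.1 with radius $3r$, we obtain

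$$\liminf\,[f(u_n)+g(v_n)-\langle x^*,u_n-\bar x\rangle]\ge(f+g)(\bar x)-\varepsilon r.\tag4$$

Put $h_n=H_n-\langle x^*,\cdot-\bar x\rangle$. By (3) and (4), for large $n$,

$$\inf_{\bar x+rB_X}h_n>(f+g)(\bar x)-2\varepsilon r\ge h_n(\bar x)-2\varepsilon r.$$

Ekeland's principle gives a point $y_n\in\bar x+\frac r2B_X$ that locally minimizes $h_n+4\varepsilon\|\cdot-y_n\|$. Fabian's rule then gives $x_n\in\bar x+rB_X$ with $\operatorname{dist}(x^*,\partial H_n(x_n))\le5\varepsilon$. Hence $\partial(f+g)\subset\liminf\partial H_n$, and (V) follows.

*Proof of* (F). By (4), the same argument applies on $(\bar x+rB_X)^2$, with the sum norm, to

$$f(u)+g(v)+n\|u-v\|-\langle x^*,u-\bar x\rangle.$$

In Fabian's rule take $\phi(u,v)=f(u)+g(v)$. Subgradients of $\|u-v\|$ have the form $(z^*,-z^*)$. Adding the two components, we get $u,v\in\bar x+rB_X$ with $\operatorname{dist}(x^*,\partial f(u)+\partial g(v))\le9\varepsilon$.

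*Proof of* (E) *in case (a).* It remains to show that $\limsup\partial H_n\subset\partial(f+g)$. After passing to a subsequence, let $x_n^*\in\partial H_n(x_n)$ with $(x_n,x_n^*)\to(x,x^*)$. Let $d_n^2$ be the right side of (3) at $x_n$, and let $y\in\operatorname{dom}f\cap\operatorname{dom}g$.

For $t\in(0,1)$, take a $t^2$-optimal pair $(u,v)$ at $x_n$, and move each of $x_n,u,v$ the fraction $t$ of the way to $y$. By (1),

$$H_n(x_n+t(y-x_n))\le(1-t)(H_n(x_n)+t^2)+t(f+g)(y)+2t\rho(\|y-x_n\|+d_n).$$

Letting $t\to0^+$ in the difference quotient gives

$$H_n(x_n)+\langle x_n^*,y-x_n\rangle\le(f+g)(y)+2\rho(\|y-x_n\|+d_n).$$

Since $\rho$ grows at most quadratically and $\lambda_n+\mu_n\to0$, this bounds $H_n(x_n)$ from above. Thus $d_n\to0$ and $\liminf H_n(x_n)\ge(f+g)(x)$. In the limit,

$$(f+g)(x)+\langle x^*,y-x\rangle\le(f+g)(y)+2\rho(\|y-x\|).$$

Hence $x^*\in\partial(f+g)(x)$. ∎

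## 3. An empty variational sum in a reflexive space

Let $T$ be Tsirelson's space, in the form due to Figiel and Johnson; see [2]. It is reflexive and has a normalized 1-unconditional basis $(t_k)$. Its coordinate projections satisfy

$$\sum_{j=1}^N\|P_{F_j}x\|\le2\|x\|$$

for all successive finite sets $F_1<\dots<F_N$ with $N\le\min F_1$. We need nothing else about $T$.

**Theorem 3.4** *Let $\omega$ be a modulus for which* (D) *fails. Let $X=T\oplus_2\mathbf R$ and $g=\Psi_{T\times\{0\}}$. There is $f\in\Gamma_\omega(X)$ such that $f+g=\Psi_{\{0\}}$ and*

$$\operatorname{dist}\big(0,\partial(f_{\lambda_n}+g_{\mu_n})(z_n)\big)\to\infty$$

*whenever $\lambda_n\to0^+$, $0\le\mu_n\le\lambda_n$ and $(z_n)$ converges in $X$. In particular,*

$$\partial f\underset v+\partial g=\limsup_{\lambda\to0^+}\partial(f_\lambda+g)=\emptyset,\qquad\text{whereas}\qquad\partial(f+g)=\{0\}\times X^*.$$

It is known that functions of entropy type on $\ell_1^n$ are approximately convex and yet far from convex [3, 4], and the functions $\theta_n$ below are of this kind. Here we need more than a large distance from convexity: we must exclude all approximate critical points, including saddle points. We arrange that, at the relevant points, a step of length $\lambda$ in a remote coordinate lowers $f$ by much more than $\lambda$. The function is defined by an extremal problem for martingales, a device borrowed from Pisier's renorming theorem [14].

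Since (D) fails, there are powers $\delta_1>\delta_2>\cdots$ of $1/2$ such that

$$\delta_n\le64^{-n},\qquad\int_{\delta_{n+1}}^{\delta_n}\frac{\omega(s)}s\,ds\ge2^n.$$

Define a convex $C^1$ function $\theta_n$ on $[0,\infty)$ as follows. It vanishes on $[0,\delta_{n+1}]$, satisfies $\theta_n''(s)=c_n\omega(s)/s$ on $(\delta_{n+1},\delta_n)$, and has slope 1 on $[\delta_n,\infty)$. This determines $c_n$, and $c_n\le2^{-n}$. We have

$$\theta_n(s)\ge(s-\delta_n)^+,\qquad\theta_n(s+h)+\theta_n(s-h)-2\theta_n(s)\le2^{1-n}\alpha(|h|)\quad(|h|\le s).\tag5$$

Indeed, for $0<h\le s$ the second difference equals $\int_{-h}^h(h-|v|)\theta_n''(s+v)\,dv$. Since $s+v\ge h-|v|$ and $\omega(t)/t$ is nonincreasing, the integrand is at most $c_n\omega(h)$.

Put $e_i=t_{2/\delta_{i+2}}$ for $i\ge1$. From now on, coordinates $x_i$ and projections $P_F$ refer to the vectors $e_i$. Write $x(F)=\sum_{i\in F}x_i$ and $|x|(F)=\sum_{i\in F}|x_i|$. Then

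$$\sum_{j=1}^N\|P_{F_j}x\|\le2\|x\|\qquad\text{if }n\le\min F_1,\ \ F_1<\dots<F_N,\ \ N\le2/\delta_{n+2}.\tag6$$

Taking singletons gives

$$|x|(F)\le2\|P_Fx\|\qquad\text{if }F\subset[n,\infty),\ \ \operatorname{card}F\le2/\delta_{n+2}.\tag7$$

Let $D\subset B_T$ be the convex hull of $\{0,e_1,e_2,\dots\}$, and put

$$\varphi(x)=\sum_i2^{-i}x_i\quad(x\in T),\qquad p(x)=\sum_i\big(x_i-\varphi(x)^3\big)^+\quad(x\in D).$$

Thus $\|\varphi\|\le1$, $\varphi>0$ on $\overline D\setminus\{0\}$, and $0\le p\le1$.

A *martingale from $a\in D$* will mean a finite sequence $M=(M_0,\dots,M_N)$ of $D$-valued random variables with

$$M_0=a,\qquad M_k=M_{k-1}+\xi_kh_k(\xi_1,\dots,\xi_{k-1}),$$

where the $\xi_k$ are independent uniform signs. Its *cost* is $\kappa(M)=\sum_k\mathbf E\,\alpha(\|h_k\|)$. The main estimate is the following.

**Lemma 3.1** *For every $\eta>0$ there is $C_\eta>0$ such that every martingale from any $a\in D$ satisfies*

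$$\mathbf E\,p(M_N)\le\eta+\eta\,\kappa(M)+C_\eta\|a\|.$$

**Proof.** Fix $a\in D$ and an integer $m\ge1$. We construct a function $B:D\to[0,\infty)$, depending on $a$, such that

$$p\le B+2^{1-m},\qquad B(a)\le(m+4/\delta_{m+1})\|a\|,\tag8$$

$$B(x+h)+B(x-h)-2B(x)\le2^{7-m}\alpha(\|h\|)\qquad(x\pm h\in D).\tag9$$

Applying (9) at each step of the martingale gives $\mathbf EB(M_N)\le B(a)+2^{6-m}\kappa(M)$. The lemma then follows from (8), with $m$ chosen so that $2^{6-m}\le\eta$.

*Construction of $B$.* Put $E_n=\{i\ge n:a_i>\delta_{n+1}\}$. This set has at most $1/\delta_{n+1}$ elements, so (7) applies to its subsets. Moreover,

$$i\in E_n\ \text{ and }\ n\le n'\le i\quad\Longrightarrow\quad i\in E_{n'}.\tag{10}$$

Let $S_0=0$ and $S_i=a_1+\dots+a_i$, and define

$$K_l=\{1,\dots,l\}\cup\{i:(S_{i-1},S_i]\cap\delta_{l+1}\mathbf Z\ne\emptyset\},\qquad U_l=\bigcup_{n\in K_l}E_n.$$

These sets increase with $l$, and $\operatorname{card}K_l\le l+1/\delta_{l+1}\le2/\delta_{l+1}$. Let $\mathcal J_l$ be the family of maximal intervals of positive integers that are disjoint from $K_l$. Each $J\in\mathcal J_l$ satisfies $J\subset(l,\infty)$ and $a(J)\le\delta_{l+1}$. Set

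$$B_1(x)=\sum_{n\ge m}\ \sum_{i\ge n,\ i\notin E_n}\theta_n(x_i),\qquad B_2(x)=\sum_{l\ge m}\ \sum_{J\in\mathcal J_l}\theta_l\big(x(J\cap U_{l+1})\big),$$

$$B(x)=\sum_{i<m}x_i+x(U_m)+B_1(x)+B_2(x).$$

Only finitely many terms are nonzero, because $x\in D$ has finite support.

*Proof of* (8). By construction $B_1(a)=B_2(a)=0$. By (7), $a(U_m)\le2\operatorname{card}(K_m)\|a\|$. This gives the bound on $B(a)$.

For the other bound we may take $x\ne0$. Let $n$ be the least integer $\ge m$ with $\delta_n\le\varphi(x)^3$. If $n>m$, then

$$\sum_{i<n}x_i\le2^{n-1}\varphi(x)\le2^{n-1}\delta_{n-1}^{1/3}\le2^{-m}.$$

So, whether $n>m$ or $n=m$, (5) gives

$$p(x)\le\sum_{i<n}x_i+\sum_{i\ge n}(x_i-\delta_n)^+\le2^{-m}+\sum_{i<m}x_i+x(E_n)+B_1(x).$$

Let $i\in E_n\setminus U_m$. Since $E_n\subset U_n$, there is $l\ge m$ with $i\in U_{l+1}\setminus U_l$. By (10), the interval $[n,i]$ misses $K_l$. Hence $i$ belongs to the member $J_l$ of $\mathcal J_l$ that contains $n$. It follows that

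$$x(E_n)\le x(U_m)+\sum_{l\ge m,\ n\notin K_l}x(J_l\cap U_{l+1})\le x(U_m)+\sum_{l\ge m}\delta_l+B_2(x).$$

Since $\sum_{l\ge m}\delta_l\le2^{-m}$, this proves (8).

*Proof of* (9). Let $x\pm h\in D$, so that $|h_i|\le x_i$ for all $i$. The linear terms of $B$ contribute nothing.

In the $n$-th sum of $B_1$, only indices $i\ge n$ with $2x_i>\delta_{n+1}$ contribute, and there are at most $2/\delta_{n+1}$ of them. By (5), (7) and $|h_i|\le\|h\|$, the second difference of this sum is at most $2^{2-n}\alpha(\|h\|)$.

For the $l$-th sum of $B_2$, write $K_{l+1}=\{n_1<\dots<n_s\}$ and $n_{s+1}=\infty$. By (10), $U_{l+1}\cap[n_j,n_{j+1})\subset E_{n_j}$. Thus $U_{l+1}\cap(l,\infty)$ is a union of at most $2/\delta_{l+2}$ successive sets, each contained in some $E_n$. Applying (7) to each of them, and then (6), gives

$$\sum_{J\in\mathcal J_l}|h(J\cap U_{l+1})|\le|h|\big(U_{l+1}\cap(l,\infty)\big)\le4\|h\|.$$

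By (5), the second difference of the $l$-th sum is at most $2^{1-l}\alpha(4\|h\|)\le2^{5-l}\alpha(\|h\|)$. Summing over $n\ge m$ and $l\ge m$ proves (9). ∎

Call $\mathbf E\sqrt{p(M_N)}-\kappa(M)$ the *value* of $M$. For $u\in D$, let $\Phi(u)$ be the supremum of the values of all martingales from $u$. Then $0\le\Phi\le1$, the lower bound coming from the constant martingale.

**Lemma 3.2** *The function $\Phi$ has the following properties.*

1. *$\Phi(u+h)+\Phi(u-h)\le2\Phi(u)+2\alpha(\|h\|)$ whenever $u\pm h\in D$.*
2. *$\Phi(0)=0$, and $\Phi(u)\to0$ as $\|u\|\to0$.*
3. *$\Phi((1-t)u)\ge\Phi(u)-t$ for $u\in D$ and $0\le t\le1$.*
4. *For every $L>0$ there is $r\in(0,1)$ such that, if $u\in D$, $\|u\|\le r$, $0<t\le r$ and $\varphi(u)^3\le rt$, then*
$$\liminf_{j\to\infty}\Phi((1-t)u+te_j)\ge\Phi(u)+Lt.$$

**Proof.** For 1, take martingales from $u+h$ and $u-h$. Give them the same length by adding zero steps, and precede them by the step $\pm h$ from $u$.

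In the definition of $\Phi$ it suffices to consider martingales of nonnegative value, and these have cost at most 1. For such a martingale from $u$, Lemma 3.1 gives

$$\mathbf E\,p(M_N)\le3\eta\qquad\text{if }\|u\|\le\eta/C_\eta.\tag{11}$$

Then $\Phi(u)\le\sqrt{3\eta}$, which proves 2.

For $w\in D$, the martingale $(1-t)M+tw$ costs no more than $M$. Also $p((1-t)x)\ge(1-t)p(x)$ and $\sqrt{(1-t)p(x)}\ge\sqrt{p(x)}-t$. Taking $w=0$ proves 3.

For 4, choose $\eta$ with $1/(32\sqrt\eta)\ge L+1$, and put $r=\min(\eta,\eta/C_\eta,1/128)$. Let $M$ be a martingale from $u$ of nonnegative value. We have (11) and $\mathbf E\varphi(M_N)=\varphi(u)$. By Markov's inequality, the event

$$A=\{p(M_N)\le12\eta,\ \ \varphi(M_N)\le4\varphi(u)\}$$

has probability at least $1/2$. On $A$ we have $\varphi(M_N)^3\le64rt\le t/2$.

For every $x\in D$, the definition of $p$ gives

$$\lim_{j\to\infty}p((1-t)x+te_j)\ge(1-t)p(x)+(t-\varphi(x)^3)^+.$$

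For $0\le q\le12\eta$ and $t\le\eta$, we have $\sqrt{q+t/2}-\sqrt q\ge t/(16\sqrt\eta)$. Therefore

$$\lim_{j\to\infty}\sqrt{p((1-t)M_N+te_j)}\ge\sqrt{p(M_N)}-t+\frac t{16\sqrt\eta}\mathbf 1_A.$$

Taking expectations, the limit of the values of $(1-t)M+te_j$ exceeds the value of $M$ by at least $Lt$. Taking the supremum over $M$ proves 4. ∎

**Proof of Theorem 3.4.** Consider the function on $X$ that equals $-\Phi(u)$ at $(u,\varphi(u))$ for $u\in D$, and $+\infty$ elsewhere. Let $f$ be its lower semicontinuous hull. Since $\alpha$ is continuous, property 1 of Lemma 3.2 passes to the hull. Also $f\ge-1$, so $f\in\Gamma_\omega(X)$.

Property 2 gives $f(0)=0$. Since $\varphi>0$ on $\overline D\setminus\{0\}$, we have $f+g=\Psi_{\{0\}}$. Taking the hull does not change the regularizations, so

$$f_\lambda(x,s)=\inf_{u\in D}\Big\{-\Phi(u)+\frac{\|x-u\|^2+(s-\varphi(u))^2}{2\lambda}\Big\},\qquad g_\mu(x,s)=\frac{s^2}{2\mu}\quad(\mu>0).$$

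Suppose that the conclusion fails. After passing to a subsequence, we have $\lambda_n\le1/2$ and $z_n=(x_n,s_n)\to(\bar x,\bar s)$, and each $f_{\lambda_n}+g_{\mu_n}$ has a subgradient at $z_n$ of norm less than a fixed $R$.

Fix $n$, drop this index, and put $H=f_\lambda+g_\mu$. Then

$$H(z')\ge H(z)-R\|z'-z\|\qquad\text{for all }z'\text{ near }z=(x,s).\tag{12}$$

Take a minimizing sequence $(u_k)\subset D$ for $f_\lambda(x,s)$ such that $\|x-u_k\|\to d$ and $\varphi(u_k)\to b\in[0,1]$.

Apply (12) at $(x+t(u_k-x),s)$, for small $t>0$ independent of $k$, and bound $f_\lambda$ there by using $u_k$ in the infimum. Letting $k\to\infty$ gives $(2t-t^2)d^2/(2\lambda)\le Rtd$.

If $\mu>0$, the same argument at $(x,s-t)$ gives $(s-b)/\lambda+s/\mu\le R$. If $\mu=0$, then $s=0$. Since $\mu\le\lambda$, we conclude in both cases that

$$d\le R\lambda,\qquad s\le\tfrac12(b+R\lambda).\tag{13}$$

Now let $w_k\in D$ satisfy $\varphi(w_k)\to0$, and put $u_k'=(1-\lambda)u_k+\lambda w_k$. Then $\|u_k'-u_k\|\le2\lambda$ and $\varphi(u_k')\to(1-\lambda)b$. As $(u_k)$ is minimizing, (13) gives

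$$\begin{aligned}\limsup_k\,[\Phi(u_k')-\Phi(u_k)]&\le\frac{(d+2\lambda)^2-d^2}{2\lambda}+\frac{(s-b+\lambda b)^2-(s-b)^2}{2\lambda}\\&=2d+2\lambda+b(s-b)+\frac{\lambda b^2}2\\&\le(3R+2)\lambda-\frac{b^2}4.\end{aligned}\tag{14}$$

First take $w_k=0$. Property 3 and (14) give $b^2\le12(R+1)\lambda$. Restoring the index, we have $d_n=O(\lambda_n)$ and $b_n=O(\sqrt{\lambda_n})$. Hence $\bar x\in\overline D$ and $\varphi(\bar x)=0$, so $\bar x=0$.

Next let $r$ be given by property 4 for $L=3R+3$. Fix $n$ so large that

$$\|x_n\|+d_n<r,\qquad\lambda_n\le r,\qquad b_n^3<r\lambda_n.$$

For large $k$, property 4 applies to $u_k$ with $t=\lambda_n$. We can therefore choose $w_k=e_{j_k}$, with $j_k\to\infty$, so that the left side of (14) is at least $(3R+3)\lambda_n$. This contradicts (14). ∎

## 4. Limits of the subdifferential calculus without qualification conditions

The preceding proof uses the particular norm of $T\oplus_2\mathbf R$, and it says nothing about (F). The next examples concern both (V) and (F), and they do not depend on the norm. The first is a variant, with convex domains, of the example of Vanderwerff and Zhu [16].

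**Theorem 4.5** *Assume one of the following:*

*(a) $X$ is infinite-dimensional and $\omega(0^+)>0$;*

*(b) $X=\big(\sum_{m\ge1}\ell_{p_m}\big)_{\ell_2}$, where $p_m$ is conjugate to $q_m=2^{m+1}$, and $\omega(t)=1/\log(e/\min(t,1))$.*

*Then there are $f\in\Gamma_\omega(X)$ and the indicator function $g$ of a closed hyperplane such that $f+g=\Psi_{\{0\}}$, and both* (V) *and* (F) *fail for every equivalent norm on $X$.*

The space in (b) is reflexive. Both examples rely on the following criterion.

**Lemma 4.1** *Let $f\in\Gamma_\omega(X)$, $\varphi\in X^*\setminus\{0\}$ and $g=\Psi_{\ker\varphi}$, with $f+g=\Psi_{\{0\}}$. Suppose there is $c>0$ such that no $u\in\operatorname{dom}f\cap cB_X$ locally minimizes*

$$f+\vartheta\varphi+c\|\cdot-u\|\tag{15}$$

*for any $\vartheta\in\mathbf R$. Then* (V) *and* (F) *fail at $(0,0)\in\partial(f+g)$, for every equivalent norm.*

**Proof.** The hypothesis survives renorming, with another constant $c$. It implies that $\operatorname{dist}(\partial f(u),\mathbf R\varphi)\ge c$ for $\|u\|\le c$. Since $\partial g(v)\subset\mathbf R\varphi$ for all $v$, (F) fails.

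For (V), note that $g_\mu=\varphi^2/(2\mu\|\varphi\|^2)$. Suppose that $x^*\in\partial(f_\lambda+g_\mu)(x)$ with $\|x^*\|\le c/2$. Then $y^*=x^*-\vartheta\varphi\in\partial f_\lambda(x)$ for some $\vartheta$. Put $\varepsilon=c/8$. For all small $r>0$,

$$f_\lambda(x+h)\ge f_\lambda(x)+\langle y^*,h\rangle-\varepsilon r\qquad(\|h\|\le r).$$

Let $v$ realize the infimum $f_\lambda(x)$ up to $\varepsilon r$. Using $v+h$ in the infimum defining $f_\lambda(x+h)$, we get

$$f(v+h)-\langle y^*,h\rangle\ge f(v)-2\varepsilon r\qquad(\|h\|\le r).$$

Ekeland's principle gives $u\in\operatorname{dom}f$, within $r/2$ of $v$, that locally minimizes $f-y^*+4\varepsilon\|\cdot-u\|$. It therefore locally minimizes (15).

Finally, (2) and $f_\lambda(x)\le\|x\|^2/(2\lambda)$ give $\|x-v\|^2\le2\|x\|^2+O(\lambda)$. So $\|u\|\le c$ if $\|x\|$, $\lambda$ and $r$ are small, contrary to the hypothesis. Hence $(0,0)$ is not in the variational sum. ∎

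**Proof of Theorem 4.5.** (a) Take a normalized basic sequence $(e_i)$, and extend its coordinate functionals $x\mapsto x_i$ to $X$ with uniformly bounded norms. Let $D$ be the set of vectors in its closed span whose coordinates are nonnegative. Put

$$\varphi(x)=\sum_i4^{-i}x_i,\qquad f(x)=\Psi_D(x)-\sup_i(x_i+x_{i+1}).$$

The function $f$ is Lipschitz on the closed convex set $D$. Since $\omega(0^+)>0$, it belongs to $\Gamma_\omega(X)$. Also $f+\Psi_{\ker\varphi}=\Psi_{\{0\}}$.

Suppose that $u\in D$ locally minimizes (15) with $c=1/2$. If $u=0$, the direction $e_i$ gives $-1+4^{-i}\vartheta+1/2\ge0$, which is false for large $i$.

If $u\ne0$, let $i$ be the largest index that maximizes $u_i+u_{i+1}$. It exists because the coordinates of $u$ tend to zero. We have $u_i>0$, since otherwise $i+1$ would also be a maximizer. The directions $-e_i$ and $e_{i+1}$ now give $4^{-i}\vartheta\le3/2$ and $4^{-i}\vartheta\ge2$, a contradiction. So Lemma 4.1 applies.

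(b) Write $a=(a_m)$ with $a_m=(a_{m,i})_{i\ge1}\in\ell_{p_m}$. Put $\epsilon_m=2^{-m}$ and

$$D=\{a\ge0:\|a_m\|\le\epsilon_m\text{ for all }m\},\qquad Q=\{\tau\in\ell_2:\tau_{i+1}\ge\tau_i/2\ge0\text{ for all }i\}.$$

Powers of sequences are taken coordinatewise, so $\|\tau^{\epsilon_m}\|_{q_m}=\|\tau\|_2^{\epsilon_m}$. For $a\in D$, define

$$L(a,\tau)=\sum_m\langle a_m,\tau^{\epsilon_m}\rangle-\|\tau\|_2^2,\qquad G(a)=\sup_{\tau\in Q}L(a,\tau).$$

We have $L(a,0)=0$, and $L(a,\tau)<0$ if $\|\tau\|_2>1$. Since $L(a,\cdot)$ is concave and continuous, the supremum is attained in the unit ball.

Moreover $0\le G\le1$, $G(0)=0$ and $|G(a)-G(b)|\le\sum_m\|a_m-b_m\|$. So $G$ is continuous on $D$, by dominated convergence. Let $f=-G$ on $D$ and $f=+\infty$ elsewhere, and let

$$\varphi(a)=\sum_{m,i}2^{-m-i}a_{m,i}.$$

Then $\|\varphi\|\le1$ and $f+\Psi_{\ker\varphi}=\Psi_{\{0\}}$.

*Step 1: $f\in\Gamma_\omega(X)$.* Let $a\pm h\in D$ with $h\ne0$, and write maximizers for these two points as $\tau\pm\sigma$. Then $\tau\in Q$, $|\sigma|\le\tau$, $\|\sigma\|_2\le1$ and $\|h\|<1$. Put $y_m=\epsilon_m\tau^{\epsilon_m-1}\sigma$, with value zero where $\tau$ vanishes. By concavity and $|\sigma|\le\tau$,

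$$(\tau\pm\sigma)^{\epsilon_m}\le\tau^{\epsilon_m}\pm y_m,\qquad|y_m|\le\epsilon_m|\sigma|^{\epsilon_m}.$$

Since $a\pm h\ge0$, it follows that

$$G(a+h)+G(a-h)\le2L(a,\tau)+2\sum_m\langle h_m,y_m\rangle-2\|\sigma\|_2^2\le2G(a)+2\|h\|\,\Omega(\|\sigma\|_2)-2\|\sigma\|_2^2,$$

where $\Omega(s)=\sum_m\epsilon_ms^{\epsilon_m}$. On $[0,1]$ we have $\Omega\le1$, and for $0<s<1$,

$$\Omega(s)\le2\int_0^\infty s^\epsilon\,d\epsilon=\frac2{\log(1/s)}.$$

The error term is nonpositive unless $\|\sigma\|_2^2\le\|h\|$. It is therefore at most

$$2\|h\|\min\Big(1,\frac4{\log(1/\|h\|)}\Big)\le10\,\alpha(\|h\|).$$

*Step 2: the hypothesis of Lemma 4.1.* Put $\nu=2^{-20}$ and $c=\nu/20$. Suppose that $a\in D\cap cB_X$ locally minimizes (15), with $u=a$. Let $e_{m,i}$ denote the unit vectors of $X$.

The direction $e_{1,1}$ is feasible at $a$ and $G$ is nondecreasing, so $\vartheta\ge-4c$. Replacing $c$ by $5c=\nu/4$ in (15), we may assume that $\vartheta\ge0$.

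The choice $\tau_i=2^{1-i}\epsilon_m$ gives

$$G(\epsilon_me_{m,1})/\epsilon_m\ge\epsilon_m^{\epsilon_m}-\tfrac43\epsilon_m\to1,$$

while $\varphi(e_{m,1})\to0$. Hence $a\ne0$. Small multiples of a strictly positive element of $Q$ then show that $G(a)>0$. So a maximizer $\tau$ for $a$ satisfies $0<\|\tau\|_2\le1$.

The affine function $L(\cdot,\tau)$ lies below $G$ and agrees with it at $a$. Thus $a$ is a local, hence global, minimizer on $D$ of the convex function $-L(\cdot,\tau)+\vartheta\varphi+\frac\nu4\|\cdot-a\|$. Put

$$z_m=(\tau_i^{\epsilon_m}-\vartheta2^{-m-i})_i,\qquad\nu_m=\|z_m^+\|_{q_m}.$$

Varying only the $m$-th block gives

$$\langle b-a_m,z_m\rangle\le\tfrac\nu4\|b-a_m\|\qquad(b\in\ell_{p_m},\ b\ge0,\ \|b\|\le\epsilon_m).\tag{16}$$

Since $\|a_1\|<\epsilon_1$, all nonnegative directions are feasible in the first block, and (16) gives $\nu_1\le\nu/4$. On the other hand $\nu_m\to1$, because $\|\tau\|_2^{\epsilon_m}\to1$. We obtain a contradiction by showing that $\nu_{m+1}\ge\nu$ implies $\nu_m\ge\nu$.

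Assume $\nu_{m+1}\ge\nu$. In (16) for the block $m+1$, choose $b$ with $\langle b,z_{m+1}\rangle=\epsilon_{m+1}\nu_{m+1}$. This gives

$$\langle a_{m+1},z_{m+1}\rangle\ge\epsilon_{m+1}\nu/2.$$

Let $j\ge1$ be the least integer with $\vartheta2^{-m-1-j}\le1$, and put $\tilde\tau=\tau\mathbf 1_{[j,\infty)}$. The coordinates of $z_{m+1}$ before $j$ are negative, so $z_{m+1}\le\tilde\tau^{\epsilon_{m+1}}$.

For $t>0$ we have $\tau+t\tilde\tau\in Q$, so $L(a,\tau+t\tilde\tau)\le L(a,\tau)$. Drop the nonnegative increments of all blocks except $m+1$, divide by $t$, and let $t\to0^+$. The result is

$$2\|\tilde\tau\|_2^2\ge\epsilon_{m+1}\langle a_{m+1},\tilde\tau^{\epsilon_{m+1}}\rangle\ge\epsilon_{m+1}^2\nu/2.$$

Thus $\|\tilde\tau\|_2\ge2^{-12}\epsilon_m$. By the definitions of $Q$ and $j$,

$$\|\tau\mathbf 1_{[j+20,\infty)}\|_2\ge2^{-32}\epsilon_m,\qquad\sum_{i\ge j+20}\vartheta2^{-m-i}\le2^{-18}.$$

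Since $\epsilon_m\le1/2$ and $\epsilon_m^{\epsilon_m}\ge1/2$, we conclude that

$$\nu_m\ge(2^{-32}\epsilon_m)^{\epsilon_m}-2^{-18}\ge2^{-17}-2^{-18}\ge\nu.$$

So Lemma 4.1 applies. ∎

Theorems 2.3, 3.4 and 4.5(a) together prove Theorem 1.2. On the logarithmic scale, Theorem 4.5 also settles the sequential sum rule.

**Corollary 4.1** *Let $\beta\ge0$, and let $\omega$ be a modulus equal to $|\log t|^{-\beta}$ near zero.*

1. *The rule* (F) *holds for all reflexive $X$ and all $f,g\in\Gamma_\omega(X)$ if and only if $\beta>1$.*
2. *In an infinite-dimensional Hilbert space $X$, it holds for all $f,g\in\Gamma_\omega(X)$ if and only if $\beta>0$.*

**Proof.** Sufficiency follows from Theorem 2.3. If $\beta\le1$, a multiple of $\omega$ dominates the modulus of Theorem 4.5(b). If $\beta=0$, Theorem 4.5(a) applies. ∎

For (E) and (V), Theorem 1.2 gives the exact condition on an arbitrary modulus in the class of reflexive spaces. We do not know whether (F) also fails in some reflexive space for every modulus that violates (D).
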